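# Sharp fractional-order estimates for the divergence-free spectral method for the curl-curl equation on the square and the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast divergence-free spectral algorithm of Qin, Sheng and Yang replaces a Legendre stiffness matrix $S$ by the inverse of a mass matrix $M$, although the two differ by a factor of about $N/4$ at polynomial order $N$. In this paper, we ask which fractional powers of $S$ and $M^{-1}$ are equivalent uniformly in $N$. We prove that
$$M^{-s}\le S^s\le \frac{1+\sin\pi s}{1-\sin \pi s}\,M^{-s},\qquad 0<s<\tfrac12,$$
and that no smaller constant works for all $N$. The best constant grows like $\log^2N$ for $s=1/2$ and like $N^{2s-1}$ for $1/2<s\le1$. For $0<s<1/2$, we also show that the supremum of the norms of the Legendre projections, in the $H^s$ seminorm defined by cosine series, is exactly $1/\cos\pi s$. The threshold and the growth rates carry over to the Galerkin and auxiliary curl-curl operators on the square and the cube. Finally, on these domains, for the operator $\nabla\times\nabla\times+\kappa$ with constant $\kappa\ge0$ and for $0\le r\le2$, the divergence-free spectral solution is quasi-optimal in $H^r$, uniformly in $N$, if and only if $1/2<r<3/2$.

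**Key words.** Spectral method, curl-curl problem, fractional powers, Legendre projection, quasi-optimality

**AMS subject classifications.** 65N35, 65N15, 41A10, 47A63

## 1. Introduction

Implicit time stepping in electromagnetics and magnetohydrodynamics leads to the problem
$$\nabla\times\nabla\times\boldsymbol u+\kappa\boldsymbol u=\boldsymbol f,\quad\nabla\cdot\boldsymbol u=0\ \text{ in }\Omega,\qquad \boldsymbol n\cdot\boldsymbol u=0,\quad\boldsymbol n\times(\nabla\times\boldsymbol u)=0\ \text{ on }\partial\Omega.\tag{1.1}$$
We take $\Omega=\Lambda^d$, with $\Lambda=(-1,1)$ and $d=2,3$, and a constant $\kappa\ge0$. Qin, Sheng and Yang [15] discretize (1.1) with exactly divergence-free polynomials of order $N$. Their linear system is built from the mass matrix $M$ of Shen's basis [16] and a dense stiffness matrix $S$. Guided by the Laplace and biharmonic eigenvalue problems, they replace $S$ by $M^{-1}$ and obtain an auxiliary problem that can be diagonalized. Related direct solvers are developed in [11].

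The difference $S-M^{-1}$ has rank two, but it is not small. By [15, Lemma 2.5], the largest eigenvalue of $MS$ is $(N+1)(N+2)/(4N+2)$. Since both matrices discretize the same second-order operator, each defines a scale of discrete Sobolev norms, and it is natural to ask where these scales agree. *For which $s$ are $S^s$ and $M^{-s}$ equivalent uniformly in $N$?* Two difficulties arise. Firstly, operator monotonicity only gives a factor of order $N^s$. Secondly, the divergence constraint couples the coordinate directions, so the relevant projections on $\Omega$ are not tensor products.

The stability of polynomial projections has been studied in many norms. Pollard [14] proved that Legendre projections are uniformly bounded in $L^p$ for $4/3<p<4$. The standard Sobolev estimate, due to Canuto and Quarteroni [3], bounds their norm in $H^s$ by $CN^{s/2}$ for $0\le s\le1$, and traces are treated in [13]. The interpolation theory of Maday [12] and of Bernardi, Dauge and Maday [2] identifies the scale of $S$ with the Sobolev scale, up to unspecified constants. Recently, Guo and Li [6] showed that the Legendre Ritz projection on the square has norm $N^{1/2}$ in $W^{1,\infty}$, up to logarithms. Like them, we exploit the low-rank coupling across the Legendre truncation.

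Our results fall into two groups. Firstly, we answer the question above, with the optimal constant, and find the exact supremum of the norms of the Legendre projections (Theorem 2.5). The main ingredient is a monotonicity property of two resolvent functions, valid for every $N$. Secondly, we treat the square and the cube. Theorem 3.3 compares the fractional powers of the Galerkin and auxiliary operators. Theorem 4.2 determines the Sobolev norms in which the scheme of [15] is quasi-optimal, whereas the error analysis in [15] concerns the energy norm in two dimensions.

Section 2 is devoted to the one-dimensional matrices, Section 3 to the curl-curl operators, and Section 4 to the error estimate. Section 5 contains closing comments.

## 2. Fractional powers of the mass and stiffness matrices

In this section $N\ge3$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the exponents involved, and $a\asymp b$ if also $b\lesssim a$.

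### 2.1. Legendre polynomials and fractional norms

Let $L_k$ be the Legendre polynomials, $\phi_k=\sqrt{k+1/2}\,L_k$ and $\psi_{k+1}(x)=\int_{-1}^x\phi_k$. The matrices of [15] are
$$M_{jk}=(\psi_{j+1},\psi_{k+1}),\qquad S_{jk}=(\phi_j',\phi_k'),\qquad1\le j,k\le N-1.$$
We regard them as operators on $\mathbb P_N=\operatorname{span}\{\phi_1,\dots,\phi_{N-1}\}$. The Markov inequality gives $\|S\|\lesssim N^4$. Define
$$|u|_\theta^2=\sum_{j\ge1}\Big(\frac{j\pi}2\Big)^{2\theta}\Big(u,\cos\frac{j\pi(x+1)}2\Big)^2.$$
For $0\le s\le1$, the norm $\|u\|+|u|_s$ is equivalent to that of $H^s(\Lambda)$. On the space $L^2_0$ of functions with mean zero, $|v|_{-s}^2=(\mathcal M^sv,v)$, where $\mathcal M$ is the inverse of the Neumann Laplacian. Since $(\mathcal Mv,v)=\|\int_{-1}^xv\|^2$, the matrix $M$ is the compression of $\mathcal M$ to $\mathbb P_N$.

Let $P$ be the $L^2$ projection onto polynomials of degree at most $N-1$, and let $\|P\|_s=\sup|Pu|_s/|u|_s$. By duality, this is also its norm for $|\cdot|_{-s}$. Let $\rho_N(s)$ be the least constant such that $S^s\le\rho_N(s)M^{-s}$, or equivalently $M^s\le\rho_N(s)S^{-s}$. Set
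$$\gamma_N(s)=\begin{cases}1,&0\le s<1/2,\\ \log N,&s=1/2,\\ N^{s-1/2},&1/2<s\le1.\end{cases}$$

By *interpolation* we mean the Heinz–Kato inequality [8]: if $A_1,A_2\ge0$ are self-adjoint and a linear map $F$ satisfies $\|Fu\|\le c_0\|u\|$ and $\|A_2^{1/2}Fu\|\le c_1\|A_1^{1/2}u\|$, then $\|A_2^{s/2}Fu\|\le c_0^{1-s}c_1^s\|A_1^{s/2}u\|$ for $0\le s\le1$.

For $u\in L_0^2$ and $p\in\mathbb P_N$ we have $(Pu,p)\le|u|_1(Mp,p)^{1/2}$, and hence $(M^{-1}Pu,Pu)\le|u|_1^2$. Interpolation gives $(M^{-s}Pu,Pu)\le|u|_s^2$ and $|p|_s^2\le(S^sp,p)$. Therefore
$$M^{-s}\le S^s,\qquad |p|_s^2\le\rho_N(s)(M^{-s}p,p),\qquad\|P\|_s^2\le\rho_N(s).\tag{2.1}$$

### 2.2. Rank-one structure

**Proposition 2.1.** *For $v\in L_0^2$, put $v_k=(v,L_k)/\sqrt2$, $v_{-1}=0$ and $E_j(v)=(v_{j+1}-v_{j-1})^2/(2j+1)$. Then*
$$\|v\|^2=\sum_{k\ge1}(2k+1)v_k^2,\qquad(\mathcal Mv,v)=\sum_{j\ge0}E_j(v),$$
*and $(S^{-1}p,p)=\sum_{j=0}^{N-2}E_j(p)$ for $p\in\mathbb P_N$.*

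*Proof.* We have $\sqrt2\,v=\sum(2k+1)v_kL_k$, and thus $\sqrt2\int_{-1}^xv=\sum_j(v_{j-1}-v_{j+1})L_j$. This gives the first two identities. Moreover,
$$(S^{-1}p,p)=\sup_{q\in\mathbb P_N}\frac{(p,q)^2}{\|q'\|^2}=\sup_{q\in\mathbb P_N}\frac{(\int_{-1}^xp,\,q')^2}{\|q'\|^2},$$
and $q'$ ranges over all polynomials of degree at most $N-2$. ∎

All these operators preserve parity. Fix $n\in\{N-1,N\}$ and consider the parity class spanned by the $L_k$ with $k-n$ odd. It splits as $H_-\oplus H_+$, according to whether $1\le k<n$ or $k>n$, and $P$ projects it onto $H_-$. Define bounded, positive, injective operators $X_\pm$ on $H_\pm$ by
$$(X_-f,f)=\sum_{j<n}E_j(f),\qquad(X_+g,g)=\sum_{j>n}E_j(g).$$
With $e_\pm=L_{n\pm1}/\sqrt2$, Proposition 2.1 shows that on this class
$$S^{-1}=X_-,\qquad M=X_-+\frac{e_-\otimes e_-}{2n+1},\qquad\mathcal M=X_-\oplus X_++\frac{(e_--e_+)\otimes(e_--e_+)}{2n+1}.\tag{2.2}$$
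Put $G_\pm(t)=((X_\pm+t)^{-1}e_\pm,e_\pm)$ and
$$W_-=n+G_-,\qquad W_+=n+1+G_+,\qquad W_0=2n+1+G_-.$$

**Lemma 2.2.** *The functions $\sqrt t\,W_-(t)$, $\sqrt t\,W_+(t)$ and $\sqrt t\,W_0(t)$ are nondecreasing on $(0,\infty)$. Moreover,*
$$W_0(0)=\tfrac12(n+1)(n+2),\qquad W_0(t)\asymp N+\min\{N^2,t^{-1/2}\}.\tag{2.3}$$

The proof is given in Appendix A.

Now let $X$ be any bounded, positive, injective operator, $e$ a vector, $h>0$ and $0<s<1$. Write
$$\sigma=\sin\pi s,\qquad W(t)=h+((X+t)^{-1}e,e),\qquad F(t)=((X+t)^{-1}f,e).$$
The identity $\lambda^s=\frac\sigma\pi\int_0^\infty t^s\big(t^{-1}-(\lambda+t)^{-1}\big)dt$ and the Sherman–Morrison formula give
$$\big((X+h^{-1}e\otimes e)^sf,f\big)=(X^sf,f)+\mathcal I(f),\qquad\mathcal I(f)=\frac\sigma\pi\int_0^\infty\frac{t^sF(t)^2}{W(t)}\,dt.\tag{2.4}$$

**Lemma 2.3.** *Suppose that $\sqrt t\,W(t)$ is nondecreasing.*

*(i) If $0<s<1/2$, then $\mathcal I(f)\le\frac{2\sigma}{1-\sigma}(X^sf,f)$.*

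*(ii) If $1/2\le s<1$ and $W(0)\le Nh$, then $\mathcal I(f)\lesssim\gamma_N(s)^2(X^sf,f)$.*

*Proof.* Let $\nu$ be the spectral measure of $X$ associated with $e$.

(i) Put $a=(1+2s)/4<1/2$. Considering $\tau<t$ and $\tau>t$ separately, we obtain from the hypothesis
$$\frac{W(\tau)-W(t)}{t-\tau}\le W(t)\frac{\sqrt{t/\tau}-1}{t-\tau}=\frac{W(t)}{\sqrt\tau(\sqrt t+\sqrt\tau)}.$$
Since $\lambda^{-a}=\frac{\sin\pi a}\pi\int_0^\infty\tau^{-a}(\lambda+\tau)^{-1}d\tau$, the substitution $\tau=ty^2$ yields
$$\begin{aligned}\int\frac{\lambda^{-a}\,d\nu}{\lambda+t}&=\frac{\sin\pi a}\pi\int_0^\infty\tau^{-a}\frac{W(\tau)-W(t)}{t-\tau}\,d\tau\\&\le\frac{2\sin\pi a}\pi\,t^{-a}W(t)\int_0^\infty\frac{y^{-2a}}{1+y}\,dy=\frac{t^{-a}W(t)}{\cos\pi a}.\end{aligned}$$
By the Cauchy–Schwarz inequality, $F(t)^2$ is at most this quantity times $(X^a(X+t)^{-1}f,f)$. As $a-s=1/2-a$, we have $\int_0^\infty t^{s-a}\lambda^a(\lambda+t)^{-1}dt=\pi\lambda^s/\cos\pi a$. Thus $\mathcal I(f)\le\sigma(X^sf,f)/\cos^2\pi a$, and $2\cos^2\pi a=1-\sigma$.

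(ii) Let $I_j=[2^j,2^{j+1})$ for $j\in\mathbb Z$, and let $b_j^2$ be the contribution of this spectral interval to $(X^sf,f)$. Since $\nu(I_j)\le3\cdot2^jW(2^j)$, for $t\in I_l$ we have
$$|F(t)|\lesssim\sum_j\frac{2^{j(1-s)/2}W(2^j)^{1/2}b_j}{2^j+2^l},\qquad W(t)\ge\frac{W(2^l)}{\sqrt2}.$$
The ratio $W(2^j)/W(2^l)$ is at most $1$ for $j>l$, and at most $\min\{2^{(l-j)/2},N\}$ otherwise. Hence $\mathcal I(f)\lesssim\sum_l(\sum_j\alpha_{l-j}b_j)^2$, where
$$\alpha_q=2^{q(1+s)/2}\quad(q<0),\qquad\alpha_q=2^{-q(1-s)/2}\min\{2^{q/4},N^{1/2}\}\quad(q\ge0).$$
Splitting the sum at $2^q=N^2$ gives $\sum\alpha_q\lesssim\gamma_N(s)$. Young's inequality completes the proof. ∎

### 2.3. Sharp bounds

The next lemma provides the lower bounds for $s\ge1/2$. As in [6, Lemma 2.3], we leave a gap in the Legendre expansion, which will let us compute projections on $\Omega$ exactly.

**Lemma 2.4.** *Let $1/2\le s\le1$ and $m\ge8$. There is a nonzero polynomial $g\in L_0^2$, with $g(\pm1)=0$ and no Legendre components of degrees $m+1,\dots,m+5$, whose truncation $g^-$ at degree $m$ satisfies $|g^-|_s\gtrsim\gamma_m(s)|g|_s$.*

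*Proof.* Let $J$ be the largest integer with $2^{J+2}\le m$. For $0\le q\le J$, define $\chi_q$ by the coefficients $(\chi_q)_{m-2j}=(1-2^{-q}|j|)_+$, $j\in\mathbb Z$, all others being zero. Put
$$\zeta_q=2^{-q-1/2}\sum_{0\le j<2^q}(L_{m-2j}-L_{m+6+2j}).$$
All degrees involved are comparable to $m$. With $\ell_q=m2^q$, Proposition 2.1 gives
$$\|\chi_q\|^2\lesssim\ell_q,\qquad|\chi_q|_{-1}^2\lesssim\ell_q^{-1},\qquad\|\zeta_q\|^2\lesssim\ell_q^{-1},\qquad|\zeta_q|_1^2\lesssim\ell_q.$$
For the last bound, note that $(v,\zeta_q)$ is an average of sums of $O(2^q)$ differences $v_{i-1}-v_{i+1}$, so that $|(v,\zeta_q)|\lesssim\ell_q^{1/2}|v|_{-1}$. Furthermore, $(\zeta_q^-,\chi_p)$ is always nonnegative, and is at least $1/2$ if $q\le p$.

If $s>1/2$, take $g=\zeta_0$. Then $|g|_s\lesssim m^{s-1/2}$ and $|g^-|_s\ge1/(2|\chi_J|_{-s})\gtrsim m^{2s-1}$.

If $s=1/2$, take $g=\sum\zeta_q$ and $\chi=\sum\chi_q$. For $q\le p$, the cross terms in $|g|_{1/2}^2$ and $|\chi|_{-1/2}^2$ are bounded by $|\zeta_q|_1\|\zeta_p\|$ and $\|\chi_q\||\chi_p|_{-1}$, both of which are $O(2^{(q-p)/2})$. Thus $|g|_{1/2}+|\chi|_{-1/2}\lesssim J^{1/2}$. Since $(g^-,\chi)\gtrsim J^2$, we get $|g^-|_{1/2}\gtrsim J^{3/2}$. ∎

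**Theorem 2.5.** *If $0<s<1/2$, then for every $N\ge3$*
$$\rho_N(s)\le\frac{1+\sin\pi s}{1-\sin\pi s},\qquad\|P\|_s\le\frac1{\cos\pi s},\tag{2.5}$$
*and each left-hand side converges to its right-hand side as $N\to\infty$. If $1/2\le s\le1$, then $\rho_N(s)\asymp\|P\|_s^2\asymp\gamma_N(s)^2$.*

*Proof.* *Step 1: the matrices.* Apply (2.4) and Lemma 2.3 to the first two formulas of (2.2), with $W=W_0$. This proves the first bound in (2.5), and $\rho_N(s)\lesssim\gamma_N(s)^2$ for $1/2\le s<1$. For $s=1$, the best constant on each class is $W_0(0)/(2n+1)\le N$. The matching lower bounds follow from (2.1) and Lemma 2.4 with $m=N-1$, or from $\|P\|_s\ge1$ when $N\le8$.

*Step 2: the projection.* Let $0<s<1/2$, $f\in H_-$ and $g\in H_+$. Let $F_-$ and $F_+$ be the functions $F$ associated with $(X_-,e_-,f)$ and $(X_+,e_+,g)$. Set
$$d\omega=\frac\sigma\pi\frac{t^s\,dt}{W_-+W_+},\qquad\theta_\pm=\frac{W_\pm}{W_-+W_+},\qquad\beta=\frac{1-\sigma}{2\sigma}.$$
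By (2.2) and (2.4),
$$|f+g|_{-s}^2=(X_-^sf,f)+(X_+^sg,g)+\int(F_--F_+)^2d\omega.$$
In particular, $(\mathcal M^sf,g)=-\int F_-F_+\,d\omega$. Lemma 2.3(i), applied with $W_-$ and with $W_+$, gives
$$|f|_{-s}^2\ge\int\Big(1+\frac\beta{\theta_-}\Big)F_-^2\,d\omega,\qquad|g|_{-s}^2\ge\int\Big(1+\frac\beta{\theta_+}\Big)F_+^2\,d\omega.$$
Since $\theta_-+\theta_+=1$, the product of the two weights is
$$1+\frac{\beta+\beta^2}{\theta_-\theta_+}\ge(1+2\beta)^2=\sigma^{-2}.$$
Hence $|(\mathcal M^sf,g)|\le\sigma|f|_{-s}|g|_{-s}$, and so $|f+g|_{-s}^2\ge(1-\sigma^2)|f|_{-s}^2$. The parity classes are orthogonal for $|\cdot|_{-s}$, so the second bound in (2.5) follows.

*Step 3: sharpness.* Put $m=N-1$ and identify a finitely supported real sequence $(\xi_j)$ with $\sum\xi_j\phi_{m-2j}$. As $N\to\infty$, the tridiagonal matrix $4m^2\mathcal M$ converges entrywise to $\operatorname{tridiag}(-1,2,-1)$ on $\mathbb Z$. The matrices $4m^2M$ and $4m^2S^{-1}$ converge to its versions on $j\ge0$ with $\xi_{-1}=0$ and $\xi_{-1}=\xi_0$, respectively. For fixed $\xi$, all moments of the spectral measures converge, and the limit measures have compact support. Therefore the integrals of $\lambda^s$ converge too.

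Let $\|\varphi\|_*^2=\int_{|z|=1}|1-z|^{2s}|\varphi|^2|dz|$. Using odd and even reflection and Fourier series, we obtain for every nonzero real polynomial $\varphi(z)$
$$\liminf\rho_N(s)\ge\frac{\|\varphi-\bar z^2\bar\varphi\|_*^2}{\|\varphi+\bar z\bar\varphi\|_*^2},\qquad\liminf\|P\|_s^2\ge\frac{\|\varphi\|_*^2}{\|\varphi+\sigma\bar z\bar\varphi\|_*^2}.$$
These inequalities extend to $\varphi=(1-z)^{-b}$ with $0<b<s+1/2$, which is a $\|\cdot\|_*$-limit of Taylor polynomials of $(1-cz)^{-b}$ as $c\uparrow1$.

As $b\uparrow s+1/2$, the normalized weight $|1-z|^{2s-2b}$ concentrates at $z=1$. Moreover, $\varphi^2/|\varphi|^2=e^{{\rm i}b(\pi-\vartheta)}$ at $z=e^{{\rm i}\vartheta}$, $0<\vartheta<2\pi$. Thus, for $l=1,2$,
$$\operatorname{Re}\langle\varphi,\bar z^l\bar\varphi\rangle_*/\|\varphi\|_*^2\to\cos\pi(s+1/2)=-\sigma.$$
The two quotients tend to $(1+\sigma)/(1-\sigma)$ and $1/(1-\sigma^2)$, as required. ∎

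**Remark 2.6.** Combining Theorem 2.5 with the best approximation rate $N^{s-r}$ of [1] gives
$$\|u-Pu\|_{H^s}\lesssim\gamma_N(s)N^{s-r}\|u\|_{H^r},\qquad0\le s\le1,\quad r\ge s.$$
This improves the factor $N^{3s/2-r}$ of [3] for every $0<s<1$.

**Remark 2.7.** Both constants in (2.5) are known in other settings. The number $1/\cos\pi s$ is the norm of the Riesz projection for $\|\cdot\|_*$ (see [10]), and the angle argument and the power test functions come from that theory [7, 10]. The square root of the first constant, $\tan\frac{\pi(1+2s)}4$, occurs in Kato's theorem on fractional powers of accretive operators [9]. What Theorem 2.5 adds is that these values bound the Legendre quantities at every finite order.

## 3. The curl-curl operator in two and three dimensions

From now on $N\ge4$.

### 3.1. The Laplace and biharmonic eigenvalue problems

Equip $\mathbb Y_N=\operatorname{span}\{\psi_2,\dots,\psi_N\}$ with the $L^2$ inner product, and define positive operators $T$ and $B$ on it by
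$$(Ty,y)=\|y'\|^2,\qquad(B^2y,y)=\|y''\|^2.$$
The two eigenvalue problems in [15] are those of $T$ and $B^2$. The map $Uy=(T^{-1/2}y)'$ is unitary from $\mathbb Y_N$ to $\mathbb P_N$, and
$$U^*M^{-1}U=T,\qquad B^2=T^{1/2}(U^*SU)T^{1/2}.\tag{3.1}$$

**Proposition 3.1.** *We have $T\le B\le e^\pi T$, and $B^{1+s}\lesssim\gamma_N(s)^2T^{1+s}$ for $0\le s\le1$. If $0<s<1/2$, then*
$$\|y^{(j)}\|_{H^s}^2\lesssim(B^{j+s}y,y),\qquad y\in\mathbb Y_N,\quad j=0,1,2.\tag{3.2}$$

*Proof.* By (2.1) and (3.1), $B^2\ge T^2$, and so $B\ge T$. A case of Furuta's inequality [4] states that $A_1\ge A_2>0$ implies $(A_1^{p/2}A_2^pA_1^{p/2})^{1/2}\le A_1^p$ for all $p\ge0$. Taking $A_1=\rho_N(s)T^s$, $A_2=U^*S^sU$ and $p=1/s$ gives $B\le\rho_N(s)^{1/(2s)}T$. Letting $s\to0$ in (2.5), we get $B\le e^\pi T$.

Interpolating the map $y'\mapsto B^{1/2}y$ now yields
$$(B^{1+s}y,y)\lesssim(S^sy',y')\le\rho_N(s)(M^{-s}y',y')=\rho_N(s)(T^{1+s}y,y).$$

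For $j=0,1$, (3.2) follows by interpolation from $\|y^{(i)}\|\le\|B^{i/2}y\|$, $i=0,1,2$. For $j=2$, let $q\in\mathbb P_{N-1}$ be $y''$ minus its mean, and let $M'$ be the mass matrix on $\mathbb P_{N-1}$. Given $p\in\mathbb P_{N-1}$, take $z\in\mathbb Y_N$ with $z''=p$. Then $z'$ is the primitive of $p$ of least norm, so
$$(q,p)=(B^2y,z)\lesssim\|B^{3/2}y\|\,\|z'\|\le\|B^{3/2}y\|(M'p,p)^{1/2}.$$
Thus $(M'^{-1}q,q)\lesssim(B^3y,y)$, while $\|q\|^2\le(B^2y,y)$. By (2.1), (2.5) and interpolation, $|q|_s^2\lesssim(M'^{-s}q,q)\lesssim(B^{2+s}y,y)$. Since $B\ge T\ge1$, the $L^2$ part of each norm in (3.2) is bounded as well. ∎

### 3.2. The Galerkin and auxiliary operators

Let $\mathbb X$ be the space of divergence-free fields in $H^1(\Omega)^d$ with zero normal trace. Expand the component $u_k$ in orthonormal sines in $x_k$ and cosines in the other variables, and put
$$\|\boldsymbol u\|_\theta^2=\sum_{\boldsymbol j\ne0}(\pi|\boldsymbol j|/2)^{2\theta}|\hat{\boldsymbol u}_{\boldsymbol j}|^2.$$
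This is the scale of the curl-curl operator in (1.1), and $\|\boldsymbol u\|_1=\|\nabla\times\boldsymbol u\|=\|\nabla\boldsymbol u\|$ on $\mathbb X$. For $0\le\theta<3/2$, we have $\|\boldsymbol u\|_{H^\theta}\lesssim\|\boldsymbol u\|_\theta$ on $\mathbb X$, with equivalence when $\theta\ne1/2$ (apply [5] in each variable).

Let $\mathbb X_N\subset\mathbb X$ consist of the fields whose $k$th component has degree at most $N$ in $x_k$ and at most $N-1$ in each other variable. A dimension count shows that this is the approximation space of [15]. Let $\Pi_N$ be the $L^2$ projection onto it. Define operators on $\mathbb X_N$ by
$$(\mathcal A_N\boldsymbol v,\boldsymbol v)=\|\nabla\times\boldsymbol v\|^2=\sum_k\|\partial_kv_k\|^2+\sum_{l\ne k}(S_lv_k,v_k),$$
$$(\tilde{\mathcal A}_N\boldsymbol v,\boldsymbol v)=\sum_k\|\partial_kv_k\|^2+\sum_{l\ne k}(M_l^{-1}v_k,v_k).$$
Here $S_l$ and $M_l^{-1}$ act in $x_l$ and annihilate constants. In the bases of [15], these forms give the Galerkin and auxiliary matrices with $\kappa=0$.

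For $R\in\{T,B\}$, choose orthonormal eigenfunctions $y_i$ of $R$, each even or odd, with eigenvalues $\lambda_i$, $1\le i\le N-1$. Put $z_i=\lambda_i^{-1/2}y_i'$, and set $y_0=0$, $z_0=2^{-1/2}$, $\lambda_0=0$. The elements of $\mathbb X_N$ are exactly the fields
$$v_k=\sum_{\boldsymbol i}c_{\boldsymbol i,k}\,y_{i_k}(x_k)\prod_{l\ne k}z_{i_l}(x_l),\qquad\boldsymbol c_{\boldsymbol i}\cdot\boldsymbol\xi_{\boldsymbol i}=0,\tag{3.3}$$
where $\boldsymbol\xi_{\boldsymbol i}=(\lambda_{i_1}^{1/2},\dots,\lambda_{i_d}^{1/2})$ and $c_{\boldsymbol i,k}=0$ if $i_k=0$. Define
$$[\boldsymbol v]_{R,\theta}^2=\sum_{\boldsymbol i\ne0}|\boldsymbol\xi_{\boldsymbol i}|^{2\theta}|\boldsymbol c_{\boldsymbol i}|^2.$$

**Proposition 3.2.** *For $\boldsymbol v\in\mathbb X_N$, the following hold.*

*(i) $(\tilde{\mathcal A}_N^\theta\boldsymbol v,\boldsymbol v)=[\boldsymbol v]_{T,\theta}^2$ for all real $\theta$, and $(\mathcal A_N^s\boldsymbol v,\boldsymbol v)\asymp[\boldsymbol v]_{B,s}^2$ for $0\le s\le1$.*

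*(ii) $\|\boldsymbol v\|_{-1}\le[\boldsymbol v]_{R,-1}$ for $R=T,B$.*

*(iii) $\|\boldsymbol v\|_\theta\lesssim[\boldsymbol v]_{B,\theta}$ for $-1\le\theta<3/2$.*

*Proof.* (i) If $R=T$, the $z_i$ are orthonormal and $M^{-1}z_i=\lambda_iz_i$. Hence $\tilde{\mathcal A}_N$ multiplies $\boldsymbol c_{\boldsymbol i}$ by $|\boldsymbol\xi_{\boldsymbol i}|^2$. If $R=B$, Proposition 3.1 gives
$$e^{-\pi}\sum c_i^2\le\Big\|\sum c_iz_i\Big\|^2\le\sum c_i^2,\qquad\Big\|\sum c_iz_i'\Big\|^2=\sum\lambda_ic_i^2.\tag{3.4}$$
Taking tensor products, we get $\|\boldsymbol v\|\asymp[\boldsymbol v]_{B,0}$ and $\|\nabla\boldsymbol v\|\asymp[\boldsymbol v]_{B,1}$. Interpolation finishes the proof of (i).

(ii) Suppressing the index $\boldsymbol i$ in the coefficients, put for $k\ne l$
$$a_{kl}=\sum_{\boldsymbol i\ne0}\frac{c_k\xi_l-c_l\xi_k}{|\boldsymbol\xi|^2}\,y_{i_k}(x_k)y_{i_l}(x_l)\prod_{j\ne k,l}z_{i_j}(x_j).$$
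Then $a_{kl}=-a_{lk}$ vanishes at $x_l=\pm1$, and $\sum_{l\ne k}\partial_la_{kl}=v_k$ by (3.3). Also, $\sum_{k<l}\|a_{kl}\|^2\le[\boldsymbol v]_{R,-1}^2$. Hence, for all $\boldsymbol u\in\mathbb X$,
$$(\boldsymbol v,\boldsymbol u)=-\sum_{k<l}(a_{kl},\partial_lu_k-\partial_ku_l)\le[\boldsymbol v]_{R,-1}\|\boldsymbol u\|_1.$$

(iii) For $|\theta|\le1$, interpolate between $\theta=-1$ and $\theta=1$. For $\theta=1+s$ with $0<s<1/2$, we have $\|\boldsymbol v\|_\theta\asymp\|\nabla\boldsymbol v\|_{H^s}$. In each variable, an entry of $\nabla\boldsymbol v$ has the form $y$, $y'+\text{const}$ or $y''$, with $y\in\mathbb Y_N$. Apply (3.2) in one variable and (3.4) in the others, and sum over the variables. ∎

**Theorem 3.3.** *Let $d=2,3$ and $0\le s\le1$. For all $\boldsymbol v\in\mathbb X_N$,*
$$(\tilde{\mathcal A}_N^s\boldsymbol v,\boldsymbol v)\le\|\boldsymbol v\|_s^2\le(\mathcal A_N^s\boldsymbol v,\boldsymbol v)\lesssim\gamma_N(s)^2(\tilde{\mathcal A}_N^s\boldsymbol v,\boldsymbol v).\tag{3.5}$$
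*The order $\gamma_N(s)^2$ is sharp, and the norm of $\Pi_N$ on $(\mathbb X,\|\cdot\|_s)$ is comparable to $\gamma_N(s)$.*

*Proof.* Proposition 3.2(i)–(ii) and duality give $(\tilde{\mathcal A}_N\Pi_N\boldsymbol u,\Pi_N\boldsymbol u)\le\|\boldsymbol u\|_1^2$. By interpolation,
$$(\tilde{\mathcal A}_N^s\Pi_N\boldsymbol u,\Pi_N\boldsymbol u)\le\|\boldsymbol u\|_s^2,\tag{3.6}$$
which contains the first inequality in (3.5). The second follows by interpolating the inclusion $\mathbb X_N\subset\mathbb X$.

For the third, use $[\boldsymbol v]_{R,s}^2\asymp\sum_{k,l}\sum_{\boldsymbol i}\lambda_{i_l}^sc_{\boldsymbol i,k}^2$. Each inner sum is a tensor product of one-dimensional forms, evaluated at $v_k$. In the variables other than $x_l$, the factors are equivalent to the $L^2$ form for both choices of $R$. In $x_l$, the factor is $y\mapsto(R^sy,y)$ if $l=k$, and $y'+\text{const}\mapsto(R^{1+s}y,y)$ otherwise. Proposition 3.1 therefore gives $[\boldsymbol v]_{B,s}\lesssim\gamma_N(s)[\boldsymbol v]_{T,s}$, which proves (3.5).

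By (3.6), the squared norm of $\Pi_N$ is at most the best constant in the last inequality of (3.5). It remains to bound this norm from below when $s\ge1/2$ and $N$ is large. Put $w=(1-x_2^2)^3$ and, for $y$ vanishing at $\pm1$,
$$\boldsymbol u[y]=\big(y(x_1)w'(x_2),\,-y'(x_1)w(x_2)\big),\tag{3.7}$$
with a zero third component if $d=3$. Take $g$ from Lemma 2.4 with $m=N-1$, and let $y=\int_{-1}^xg$ and $y^-=\int_{-1}^xg^-$. Because of the gap, $y-y^-$ and its derivative are orthogonal to all polynomials of degree at most $N$. Thus $\Pi_N\boldsymbol u[y]=\boldsymbol u[y^-]$. Finally, $\|\boldsymbol u[y]\|_s\lesssim|g|_s$ and $\|\boldsymbol u[y^-]\|_s\gtrsim|g^-|_s\gtrsim\gamma_N(s)|g|_s$. ∎

**Remark 3.4.** The operator $\tilde{\mathcal A}_N^{-s}$ is applied by the same diagonalization as $\tilde{\mathcal A}_N^{-1}$. For $0<s<1/2$, (3.5) shows that it preconditions the conforming Galerkin discretization of $(\nabla\times\nabla\times)^s$ uniformly in $N$.

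## 4. Error estimates for the divergence-free approximation scheme

Put $a_\kappa(\boldsymbol u,\boldsymbol v)=(\nabla\times\boldsymbol u,\nabla\times\boldsymbol v)+\kappa(\boldsymbol u,\boldsymbol v)$. For $\boldsymbol u\in\mathbb X$, the scheme of [15] gives the field $\boldsymbol u_N\in\mathbb X_N$ such that
$$a_\kappa(\boldsymbol u-\boldsymbol u_N,\boldsymbol v)=0\qquad\forall\boldsymbol v\in\mathbb X_N.$$

We shall test this equation with a discrete fractional derivative of $\boldsymbol u_N$. For this, we need a one-dimensional operator that is positive in the $L^2$, $H^1$ and $H^2$ inner products at once. A positive function of $B$ has the first and third properties, and the next lemma chooses the function so as to obtain the second.

**Lemma 4.1.** *Let $0<s<1/2$, and let $y_i,\lambda_i$ be the eigenpairs of $B$. There are numbers $k_i\asymp\lambda_i^s$ such that the operator defined by $Ky_i=k_iy_i$ satisfies*
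$$\big(y^{(j)},(Ky)^{(j)}\big)\gtrsim(B^{j+s}y,y),\qquad y\in\mathbb Y_N,\quad j=0,1,2.$$

*Proof.* We work in one parity class. By (2.2) and (3.1), $B^2=T^2+\varrho\otimes\varrho$ for some vector $\varrho$. Let $\mu_i$ be the eigenvalues of $T$, and $\varrho_i$ the coordinates of $\varrho$ in an orthonormal eigenbasis. Put
$$\Delta(\tau)=1+\sum_i\frac{\varrho_i^2}{\mu_i^2+\tau^2},\qquad\delta(\tau)=1+\sum_i\frac{\varrho_i^2}{\mu_i(\mu_i+\tau)}.$$
The determinant formula for rank-one updates, applied to (3.1) and (2.2), gives
$$\delta(\tau)=\frac{\det(S+\tau)}{\det(M^{-1}+\tau)}=\frac{\det M}{\det X_-}\cdot\frac{\det(X_-+1/\tau)}{\det(M+1/\tau)}=\frac{W_0(0)}{W_0(1/\tau)}.$$
By Lemma 2.2, $\sqrt\tau\,\delta(\tau)$ is nondecreasing. Consequently,
$$\frac\delta2\le\delta+\tau\delta'=1+\sum_i\frac{\varrho_i^2}{(\mu_i+\tau)^2}\le\delta,$$
and so $\Delta\asymp\delta$. Then (2.3) yields $N^{-2}(N+\sqrt\tau)\Delta(\tau)\asymp1+N^{-2}\sqrt\tau$.

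Define $K=k(B)$, where
$$k(\lambda)=N^{-2}\int_0^\infty\frac{\lambda^2}{\lambda^2+\tau^2}(N+\sqrt\tau)\,\Delta(\tau)\,\tau^{s-1}d\tau\asymp\lambda^s+N^{-2}\lambda^{s+1/2}.$$
The eigenvalues of $T$ and $B$ are $O(N^4)$, so $k(\lambda)\asymp\lambda^s$ on both spectra. This settles $j=0$ and $j=2$.

For $j=1$, apply the Sherman–Morrison formula to $(B^2+\tau^2)^{-1}$. Its denominator is $\Delta(\tau)$, which cancels the same factor in $k$. In the eigenbasis of $T$, the entries of $k(B)-k(T)$ are therefore
$$\frac{\varrho_i\varrho_l}{N^2}\int_0^\infty\frac{(N\tau^s+\tau^{s+1/2})\,\tau\,d\tau}{(\mu_i^2+\tau^2)(\mu_l^2+\tau^2)}=\varrho_i\varrho_l\sum_{\theta\in\{s,\,s+1/2\}}b_\theta\frac{\mu_i^\theta-\mu_l^\theta}{\mu_i^2-\mu_l^2},$$
with $b_\theta>0$ and the usual limit when $\mu_i=\mu_l$. The symmetric part of $T(k(B)-k(T))$ is obtained by multiplying these entries by $(\mu_i+\mu_l)/2$. It is positive semidefinite, because both exponents lie in $(0,1)$ and the Löwner matrix
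$$\frac{\mu_i^\theta-\mu_l^\theta}{\mu_i-\mu_l}=\frac{\sin\pi\theta}\pi\int_0^\infty\frac{t^\theta\,dt}{(\mu_i+t)(\mu_l+t)}$$
is a Gram matrix. By Proposition 3.1,
$$(y',(Ky)')=(Ty,Ky)\ge(Tk(T)y,y)\gtrsim(T^{1+s}y,y)\gtrsim(B^{1+s}y,y).\qquad∎$$

**Theorem 4.2.** *Let $d=2,3$ and $\kappa\ge0$, and put $\|\boldsymbol u\|_{s,\kappa}^2=\|\boldsymbol u\|_{1+s}^2+\kappa\|\boldsymbol u\|_s^2$.*

*(i) If $|s|<1/2$, then every $\boldsymbol u\in\mathbb X$ with $\|\boldsymbol u\|_{s,\kappa}<\infty$ satisfies*
$$\|\boldsymbol u-\boldsymbol u_N\|_{s,\kappa}\le C_s\inf_{\boldsymbol v\in\mathbb X_N}\|\boldsymbol u-\boldsymbol v\|_{s,\kappa},$$
*with $C_s$ independent of $N$ and $\kappa$.*

*(ii) Fix $\kappa$ and $0\le r\le2$. There is a constant $C$ such that*
$$\|\boldsymbol u-\boldsymbol u_N\|_{H^r}\le C\inf_{\boldsymbol v\in\mathbb X_N}\|\boldsymbol u-\boldsymbol v\|_{H^r}$$
*for all $N$ and all $\boldsymbol u\in\mathbb X\cap H^r(\Omega)^d$ if and only if $1/2<r<3/2$.*

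*Proof.* Since $\boldsymbol u\mapsto\boldsymbol u_N$ is a projection, each estimate is equivalent to its uniform boundedness in the corresponding norm.

(i) The case $s=0$ is immediate. Let $0<s<1/2$, use (3.3) with $R=B$, and put $k_0=0$. Let $\mathcal K_l$ multiply $\boldsymbol c_{\boldsymbol i}$ by $k_{i_l}$, and let $\mathcal K=\sum_l\mathcal K_l$. These maps preserve the constraint in (3.3), so they act on $\mathbb X_N$.

Write $a_\kappa(\boldsymbol v,\mathcal K_l\boldsymbol v)=(\nabla\boldsymbol v,\nabla\mathcal K_l\boldsymbol v)+\kappa(\boldsymbol v,\mathcal K_l\boldsymbol v)$. Every scalar term is a tensor product of one-dimensional bilinear forms. In $x_l$, the factor is one of the three forms of Lemma 4.1; constants do not contribute, as $(Ky)'$ has mean zero. The other factors are symmetric and nonnegative, and are estimated by (3.4). Thus only the symmetric part of the factor in $x_l$ matters, and
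$$a_\kappa(\boldsymbol v,\mathcal K_l\boldsymbol v)\gtrsim\sum_{\boldsymbol i}\lambda_{i_l}^s\big(|\boldsymbol\xi_{\boldsymbol i}|^2+\kappa\big)|\boldsymbol c_{\boldsymbol i}|^2.$$
Put $Q(\boldsymbol v)^2=[\boldsymbol v]_{B,1+s}^2+\kappa[\boldsymbol v]_{B,s}^2$. Summing over $l$ and using Proposition 3.2(iii), we obtain
$$Q(\boldsymbol v)^2\lesssim a_\kappa(\boldsymbol v,\mathcal K\boldsymbol v),\qquad\|\boldsymbol v\|_{s,\kappa}+\|\mathcal K\boldsymbol v\|_{-s,\kappa}\lesssim Q(\boldsymbol v).$$
Galerkin orthogonality now gives
$$Q(\boldsymbol u_N)^2\lesssim a_\kappa(\boldsymbol u,\mathcal K\boldsymbol u_N)\lesssim\|\boldsymbol u\|_{s,\kappa}\,Q(\boldsymbol u_N),$$
and hence $\|\boldsymbol u_N\|_{s,\kappa}\lesssim\|\boldsymbol u\|_{s,\kappa}$. The norms $\|\cdot\|_{\pm s,\kappa}$ are dual with respect to $a_\kappa$, and $a_\kappa(\boldsymbol u_N,\boldsymbol w)=a_\kappa(\boldsymbol u,\boldsymbol w_N)$. The bound for $-s$ follows.

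(ii) Sufficiency is (i) with $s=r-1$.

Suppose that the projection is bounded in $H^r$ for some $r\le1/2$. Then, for each $\boldsymbol v\in\mathbb X_N$, the functional $\boldsymbol u\mapsto a_\kappa(\boldsymbol u,\boldsymbol v)=a_\kappa(\boldsymbol u_N,\boldsymbol v)$ is bounded for $\|\cdot\|_{1/2}$. Thus $\|\boldsymbol v\|_{3/2}<\infty$. This fails for $\boldsymbol v=(x_2(1-x_1^2),-x_1(1-x_2^2))$, extended by a zero component if $d=3$, because the odd-indexed cosine coefficients of $x_2$ have size $j^{-2}$.

For $3/2\le r\le2$ and large $N$, take $g$ from Lemma 2.4 with $s=r-1$ and $m=N-2$. Let $y$ and $y^-$ vanish at $\pm1$ and have second derivatives $g$ and $g^-$. Then $y-y^-$ and its first two derivatives are orthogonal to all polynomials of degree at most $N$. For the field $\boldsymbol u=\boldsymbol u[y]$ of (3.7), it follows that $\boldsymbol u_N=\boldsymbol u[y^-]$. Therefore
$$\|\boldsymbol u_N\|_{H^r}\gtrsim|g^-|_s\gtrsim\gamma_N(s)|g|_s\gtrsim\gamma_N(s)\|\boldsymbol u\|_{H^r},$$
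and $\gamma_N(s)\to\infty$. ∎

**Remark 4.3.** Since $g(\pm1)=0$, the last counterexample satisfies both boundary conditions in (1.1). The loss for $r\ge3/2$ therefore occurs for polynomial solutions with polynomial data.

## 5. Concluding Remarks

We have shown that, for $0\le s\le1$, replacing $S$ by $M^{-1}$ preserves the discrete $H^s$ norm uniformly in $N$ precisely when $s<1/2$, on the interval, the square and the cube. The same threshold determines the range $1/2<r<3/2$ in which the divergence-free scheme is quasi-optimal. The constants in (2.5) are optimal, while for $s\ge1/2$ and in higher dimensions we have determined only the order in $N$. Indefinite problems and variable coefficients are not covered and are left for future work.

## Appendix A. Proof of Lemma 2.2

Put $x=\sqrt t$.

**Case 1: the function $W_-$.** Let $f=(X_-+t)^{-1}e_-$. For indices below $n$, set $\eta_k=xf_k$ if $k-n$ is odd, and $\eta_k=(f_{k+1}-f_{k-1})/(2k+1)$ if $k-n$ is even. Set $\eta_n=1$. By Proposition 2.1, these definitions and the resolvent equation give
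$$\eta_{k+1}=\eta_{k-1}+(2k+1)x\eta_k\quad(p\le k<n),\qquad\eta_{p-1}=0,\tag{A.1}$$
where $p\in\{0,1\}$ has the parity of $n$. Rescale so that $\eta_p=1$. Then $\eta_{k+2}\ge\eta_k>0$ for $k\ge p$, and
$$xW_-(x^2)=nx+\eta_{n-1}/\eta_n.$$

We first prove a Turán-type inequality. For $\Theta_k=\eta_{k+1}\eta_{k-1}-\eta_k^2$, (A.1) gives $\Theta_k+\Theta_{k+1}=2x\eta_k\eta_{k+1}$. Since $\Theta_p=-1$, we have $\Theta_{p+1}>0$. Moreover, $\Theta_{k+2}-\Theta_k=2x\eta_{k+1}(\eta_{k+2}-\eta_k)\ge0$. Hence
$$\Theta_{k+1}>0\qquad\text{for }k=p,p+2,\dots,n-2.\tag{A.2}$$

Let a dot denote $d/dx$, and put $D_k=\eta_k\dot\eta_{k-1}-\eta_{k-1}\dot\eta_k$ and $Z_k=k\eta_k^2+D_k$. The derivative of $xW_-(x^2)$ is $Z_n/\eta_n^2$. Differentiating (A.1) gives $D_{k+1}=-D_k-(2k+1)\eta_k^2$. Therefore
$$\begin{aligned}Z_{k+2}-Z_k&=(k+2)\eta_{k+2}^2-(2k+3)\eta_{k+1}^2+(k+1)\eta_k^2\\&=(\eta_{k+2}-\eta_k)\big((k+2)\eta_{k+2}-(k+1)\eta_k\big)+(2k+3)\Theta_{k+1}.\end{aligned}$$
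This is positive for the indices in (A.2). As $Z_p=p\ge0$, we conclude that $Z_n>0$.

**Case 2: the function $W_+$.** The resolvent equation now leads to
$$\eta_{k-1}-\eta_{k+1}=(2k+1)x\eta_k\quad(k>n),\qquad\eta_n=1,\qquad xG_+(x^2)=\eta_{n+1}.$$
With $z=1/x$, this recurrence is solved by $\eta_k=i_k(z)/i_n(z)$, where $i_k(z)=\sqrt{\pi/(2z)}\,I_{k+1/2}(z)$ is the modified spherical Bessel function. This solution decays faster than exponentially in $k$, so it is the one given by the resolvent.

Put $Y=zi_n(z)$. Since $i_n'=i_{n+1}+ni_n/z$,
$$xW_+(x^2)=\frac{n+1}z+\frac{i_{n+1}(z)}{i_n(z)}=\frac{Y'}Y.$$
Bessel's equation reads $Y''=VY$, with $V=1+n(n+1)/z^2$. The function $Y'^2-VY^2$ tends to zero as $z\to0$ and has derivative $-V'Y^2\ge0$. Thus $(Y'/Y)'=V-(Y'/Y)^2\le0$, and $xW_+(x^2)$ is nondecreasing in $x$.

**Case 3: the function $W_0$.** Monotonicity follows from $W_0=W_-+n+1$. Next,
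$$G_-(0)=(Se_-,e_-)=\tfrac12\|L_{n-1}'\|^2=\tfrac12n(n-1),$$
which gives the value of $W_0(0)$. By (A.2), $\eta_{n-1}^2\le\eta_n\eta_{n-2}\le\eta_n^2$. Hence $G_-(t)\le\min\{G_-(0),t^{-1/2}\}$, which proves the upper bound in (2.3).

For the lower bound, $X_-=S^{-1}\gtrsim N^{-4}$ implies $G_-(t)\gtrsim N^2$ for $t\le N^{-4}$. Monotonicity then gives $\sqrt t\,W_0(t)\gtrsim1$ for $t\ge N^{-4}$. Together with $W_0\ge2n+1$, this completes the proof. ∎

## References

[1] I. Babuška and M. Suri, *The optimal convergence rate of the p-version of the finite element method*, SIAM J. Numer. Anal., 24 (1987), pp. 750–776.

[2] C. Bernardi, M. Dauge, and Y. Maday, *Polynomials in the Sobolev world*, preprint, 2007.

[3] C. Canuto and A. Quarteroni, *Approximation results for orthogonal polynomials in Sobolev spaces*, Math. Comp., 38 (1982), pp. 67–86.

[4] T. Furuta, *$A\ge B\ge0$ assures $(B^rA^pB^r)^{1/q}\ge B^{(p+2r)/q}$ for $r\ge0$, $p\ge0$, $q\ge1$ with $(1+2r)q\ge p+2r$*, Proc. Amer. Math. Soc., 101 (1987), pp. 85–88.

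[5] P. Grisvard, *Caractérisation de quelques espaces d'interpolation*, Arch. Rational Mech. Anal., 25 (1967), pp. 40–63.

[6] Y. Guo and Y. Li, *Nearly sharp $W^{1,\infty}$ stability of polynomial spectral Ritz projections*, arXiv:2610.19531, 2026.

[7] H. Helson and G. Szegő, *A problem in prediction theory*, Ann. Mat. Pura Appl., 51 (1960), pp. 107–138.

[8] T. Kato, *A generalization of the Heinz inequality*, Proc. Japan Acad., 37 (1961), pp. 305–308.

[9] T. Kato, *Fractional powers of dissipative operators*, J. Math. Soc. Japan, 13 (1961), pp. 246–274.

[10] N. Ya. Krupnik, *Banach Algebras with Symbol and Singular Integral Operators*, Birkhäuser, Basel, 1987.

[11] S. Lin, H. Li, and Z. Yang, *Highly efficient Gauss's law-preserving spectral algorithms for Maxwell's double-curl source and eigenvalue problems based on eigen-decomposition*, arXiv:2402.19125, 2024.

[12] Y. Maday, *Relèvements de traces polynomiales et interpolations hilbertiennes entre espaces de polynômes*, C. R. Acad. Sci. Paris Sér. I, 309 (1989), pp. 463–468.

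[13] J. M. Melenk and T. Wurzer, *On the stability of the boundary trace of the polynomial $L^2$-projection on triangles and tetrahedra (extended version)*, arXiv:1302.7189, 2013.

[14] H. Pollard, *The mean convergence of orthogonal series. I*, Trans. Amer. Math. Soc., 62 (1947), pp. 387–403.

[15] L. Qin, C. Sheng, and Z. Yang, *A highly efficient and accurate divergence-free spectral method for curl-curl equation in two and three dimensions*, arXiv:2308.12865, 2023.

[16] J. Shen, *Efficient spectral-Galerkin method I. Direct solvers of second- and fourth-order equations using Legendre polynomials*, SIAM J. Sci. Comput., 15 (1994), pp. 1489–1505.
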